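# Optimal estimation of integrals with respect to infinite invariant measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi$ be the possibly infinite invariant measure of a Harris recurrent Markov chain, normalized on a small set with return time $\tau$. Suppose that the chain is available only through a simulator, which may be restarted from any state already seen. Let $f$ be such that the expected sum of $|f|$ up to time $\tau$ is bounded over all starting states. We show that $n$ transitions suffice to estimate $\int f\,\mathrm d\pi$ with an error of order $\mathbb E\sqrt{\min(1,\tau/n)}$. For every law of $\tau\ge2$, no method improves on this order in the worst case, and methods that follow one trajectory cannot improve on $\sqrt{\mathbb E\min(1,\tau/n)}$. Thus the rate $n^{-1/2}$ can be guaranteed exactly when $\mathbb E\sqrt\tau<\infty$, which does not require $\pi$ to be finite. The optimal algorithm needs neither regeneration times nor the law of $\tau$. We also find the optimal order under moment conditions on the excursion sums. For regenerative chains with bounded excursion sums and return time tails like those of the simple random walk, we find the exact asymptotic minimax risk.

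*Keywords:* Markov chain; Monte Carlo; improper target; minimax rate; Russian roulette; critical branching

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J22, 62C20, 60F05

## 1. Introduction

Let $(S,\mathcal S,\pi)$ be a $\sigma$-finite measure space and let $f$ be $\pi$-integrable. We wish to compute $\lambda\equiv\int_S f\,\mathrm d\pi$ by simulating a recurrent Markov chain whose kernel $P$ leaves $\pi$ invariant. When $\pi$ is finite, $n$ steps give an error of order $n^{-1/2}$ under the usual conditions. When $\pi(S)=\infty$, as for the Gibbs sampler of Casella and George [4], time averages tend to zero.

Athreya and Roy [1] restored consistency by dividing the sum of $f$ along the path by the number of regenerations. In [2] they obtained a limit law and confidence intervals for this *regeneration estimator*. They assumed that the sum of $|f|$ over an excursion has a second moment, and that the excursion length $\tau$ has a regularly varying tail of index $-\alpha$, $0<\alpha<1$. Up to a slowly varying factor the error is $n^{-\alpha/2}$, and for their random walk algorithms it is $n^{-1/4}$. The same order appears in the limit theory of null recurrent chains [5], [11], [13] and in its bootstrap version [7].

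These works analyze one trajectory. A Monte Carlo user, however, is free to abandon a trajectory or to continue it several times. So is the slow rate the price of infinite mass, or only of following one trajectory? To answer this we must say what the competing methods are.

**Definition 1.** A *call* at a state $x$ returns a fresh draw from $P(x,\cdot)$. A *scheme* with budget $n$ makes $n$ calls, each at a given initial state $x_0$ or at the output of an earlier call, and then reports an estimate $\hat\lambda_n$. Its choices may be adaptive and randomized. They may depend on everything in the problem except $P$. A scheme *follows one trajectory* if every call after the first is made at the preceding output.

Let $\tau$ now be the return time to a small set. Suppose that the expected sum of $|f|$ up to time $\tau$ is bounded over all starting states. We prove that, over the classes of chains defined in Section 2, the best worst-case error has order

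$$
\mathbb E\sqrt{1\wedge\frac{\tau}{n}}\quad\text{for general schemes},\qquad\qquad \sqrt{\mathbb E\Big(1\wedge\frac{\tau}{n}\Big)}\quad\text{for one trajectory}.
$$

This holds for every $n$ and every law of $\tau\ge2$, with constants that depend on neither. For tails of order $k^{-\alpha}$ the two rates are as follows.

| | $0<\alpha<\frac12$ | $\alpha=\frac12$ | $\frac12<\alpha<1$ |
|---|---|---|---|
| one trajectory | $n^{-\alpha/2}$ | $n^{-1/4}$ | $n^{-\alpha/2}$ |
| general schemes | $n^{-\alpha}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |

One trajectory is therefore rate optimal precisely when $\mathbb E\tau<\infty$, that is, for proper targets. The boundary for root-$n$ accuracy lies further out, at $\mathbb E\sqrt\tau<\infty$.

The optimal algorithm lets an excursion survive $k$ steps with probability $k^{-1/2}$. An excursion that returns after $k$ steps is replaced by about $\sqrt k$ copies of its endpoint. The copies form a critical branching process, which is restarted whenever it dies out. The main point of the analysis is that the restarts and the unprocessed copies cause an error no larger in order than the sampling noise. This is why no regeneration times, burn-in or tuning are needed.

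Several ingredients are classical. Killing with reweighting (Russian roulette) and splitting come from particle transport; see Kahn [12]. Randomized truncation and its optimization are developed in [17], [9] and [6], and the three regimes in the table resemble those of multilevel Monte Carlo [8]. When regenerations are observable, our algorithm reduces to such a truncation. For geometrically ergodic chains, Webber, Aristoff and Simpson [19] found the least variance attainable by weighted ensemble splitting, and showed that splitting with a fluctuating total weight degenerates. Our use of a reflected walk to count restarts is the standard coding of a branching forest [14]. To our knowledge, the optimal rates for infinite measures, the lower bounds over all schemes, and the attainment of these rates without regeneration are new.

The lower bounds are worst-case statements about access through a simulator, and they use nonreversible chains. They do not exclude faster methods for a particular chain, or methods that exploit reversibility or a formula for the density of $\pi$.

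## 2. Main results

A *model* consists of a kernel $P$ on $(S,\mathcal S)$, a set $A\in\mathcal S$, a state $x_0\in A$, and a measurable $f\colon S\to\mathbb R$, subject to the following conditions. The time $\tau=\min\{k\ge1\colon X_k\in A\}$ is almost surely (a.s.) finite from every $x\in A$. The kernel $K(x,\cdot)=\mathbb P_x(X_\tau\in\cdot)$ on $A$ has an invariant probability $\pi_A$. With $\bar K=(I+K)/2$,

$$
\kappa\equiv\sum_{j\ge0}d_j<\infty,\qquad d_j\equiv\sup_{x\in A,\ B\subset A}|\bar K^j(x,B)-\pi_A(B)|. \tag{1}
$$

The target is the invariant measure normalized by $\pi(A)=1$, namely

$$
\pi(B)=\mathbb E_{\pi_A}\sum_{k<\tau}\mathbf 1_B(X_k),\qquad\text{so that}\quad\pi(S)=\mathbb E_{\pi_A}\tau .
$$

Condition (1) holds if, for some $m$ and some nonzero measure $\nu$ on $A$, we have $\sum_{j=1}^mP^j(x,B)\ge\nu(B)$ for all $x\in A$ and $B\subset A$. Indeed, the visits to $B$ in the first $m$ steps are among the first $m$ returns to $A$. Hence $\bar K^m(x,\cdot)\ge2^{-m}\nu$, which is Doeblin's condition. Every Harris recurrent chain on a countably generated space has such a set [15, Theorem 5.2.2].

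We call a model *regenerative* if $A=\{x_0\}$, in which case $\kappa=0$. This covers the regenerative sequences of [2]: take as states the initial segments of an excursion, with $x_0$ the empty segment and $f(x_0)=0$. This adds one step to each excursion.

Let $U^*=\sum_{k<\tau}|f(X_k)|$ and define

$$
\|f\|_{(p)}=\sup_{x\in A}\big(\mathbb E_x(U^*)^p\big)^{1/p}\quad(2\le p<\infty),\qquad \|f\|_{(\infty)}=\sup_{x\in S}\mathbb E_xU^*.
$$

For regenerative models, $\|f\|_{(2)}<\infty$ is the moment condition of [2]. The condition $\|f\|_{(\infty)}<\infty$ corresponds to Neveu's special functions [16]. It holds, for instance, for bounded $f$ that vanish outside $A$. Given $p\in[2,\infty]$, we always write

$$
\frac1p+\frac1q=1,\qquad \gamma=1-\frac q2\in\Big[0,\frac12\Big].
$$

**Algorithm.** Keep a queue of states, initially empty. Repeat the following *round* until $n$ calls have been made, interrupting the last round if necessary.

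1. Remove the first state from the queue and call it $X_0$. If the queue is empty, take $X_0=x_0$.
2. Draw an independent lifetime $L$ with $\mathbb P(L\ge k)=k^{-\gamma}$, $k\ge1$. Simulate $X_1,\dots,X_{\tau\wedge L}$. The call made at $X_k$ earns the score $(k+1)^\gamma f(X_k)$.
3. If $\tau\le L$, append $\lfloor\tau^\gamma+V\rfloor$ copies of $X_\tau$ to the queue, where $V$ is an independent uniform $(0,1)$ variable.

Let $N_n$ be the number of rounds begun, and put

$$
\tilde\lambda_n\equiv\frac{\text{total score of the $n$ calls}}{N_n}.
$$

For $p=2$ we have $L=\infty$, and $\tilde\lambda_n=\sum_{j<n}f(X_j)/\sum_{j<n}\mathbf 1_A(X_j)$ is computed from one trajectory, as in [1], [2]. The principal case is $p=\infty$, $\gamma=\frac12$.

**Theorem 1.** *Consider any model with $M\equiv\|f\|_{(\infty)}<\infty$, and take $\gamma=\frac12$.*

(i) *For every $n\ge1$,*
$$
\mathbb E\big(N_n|\tilde\lambda_n-\lambda|\big)\le(8+26\kappa)M\sqrt n .
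$$
*Hence the closed interval with endpoints $\tilde\lambda_n\pm(8+26\kappa)M\sqrt n/(\delta N_n)$ contains $\lambda$ with probability at least $1-\delta$.*

(ii) *Let $r_n=\mathbb E_{\pi_A}\sqrt{1\wedge\tau/n}$. For every $\eta>0$,*
$$
\limsup_{n\to\infty}\mathbb P\big(N_n\le\eta\sqrt n/r_n\big)\le2\eta .
$$
*Consequently, $\tilde\lambda_n-\lambda$ and the length of the interval in* (i) *are both $O_{\mathbb P}(r_n)$.*

The interval requires upper bounds on $M$ and $\kappa$, whereas the estimator does not.

We turn to optimality. Let $\zeta$ be a positive integer-valued random variable with law $F$, and fix $\kappa_0\in[0,\infty)$. Let $\mathcal C_p(F)$ be the class of models satisfying

$$
\|f\|_{(p)}\le1,\qquad\kappa\le\kappa_0,\qquad\sup_{x\in A}\mathbb P_x(\tau>k)\le\mathbb P(\zeta>k)\quad\text{for all }k.
$$

Define

$$
r_{n,p}\equiv\Big\{\mathbb E\Big(1\wedge\frac\zeta n\Big)^{q/2}\Big\}^{1/q}.
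$$

**Theorem 2.** *Let $2\le p\le\infty$. In* (ii)–(iv) *assume that $\zeta\ge2$.*

(i) *For every model in $\mathcal C_p(F)$, every $n$, and every $y\ge1$,*
$$
\mathbb P\big(|\tilde\lambda_n-\lambda|>y(8+26\kappa_0)\,r_{n,p}\big)\le7/\sqrt y .
$$

(ii) *For every scheme with budget $n$ there is a model in $\mathcal C_p(F)$ with*
$$
\mathbb P\big(|\hat\lambda_n-\lambda|\ge r_{n,p}/8\big)\ge\tfrac15 .
$$

(iii) *If the scheme follows one trajectory, then* (ii) *holds with $r_{n,2}/8$ in place of $r_{n,p}/8$.*

(iv) *Suppose that $\mathbb E\zeta^{q/2}=\infty$, and let $\varepsilon_n\to0$. For every sequence of schemes there is a single model in $\mathcal C_p(F)$ with*
$$
\limsup_{n\to\infty}\mathbb P\big(|\hat\lambda_n-\lambda|\ge\varepsilon_nr_{n,p}\big)\ge\tfrac15 .
$$

*The models in* (ii)–(iv) *can be taken regenerative, with $S$ countable and with $\tau$ of law exactly $F$.*

Some restriction such as $\zeta\ge2$ is needed, since $\lambda=f(x_0)$ in a regenerative model with $\tau\equiv1$.

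**Corollary 1.** *Let $\zeta\ge2$.*

(i) *There is a sequence of schemes with $\hat\lambda_n-\lambda=O_{\mathbb P}(n^{-1/2})$ in every model of $\mathcal C_p(F)$ if and only if $\mathbb E\zeta^{q/2}<\infty$. For $p=\infty$ the condition is $\mathbb E\sqrt\zeta<\infty$.*

(ii) *Among schemes that follow one trajectory, the best worst-case order over $\mathcal C_p(F)$ is $r_{n,2}$. If $p>2$, then $r_{n,p}/r_{n,2}\to0$ if and only if $\mathbb E\zeta=\infty$.*

So the regeneration estimator is minimax in order when only a second moment is assumed. For improper targets it ceases to be so as soon as any higher moment is available.

For regenerative models the faster estimator admits a confidence interval of the same form as in [2], with no unknown constants. Let $Z_i$ be the score of round $i$, and put $\hat\sigma_n^2=N_n^{-1}\sum_{i<N_n}(Z_i-\tilde\lambda_n)^2$.

**Theorem 3.** *Consider a regenerative model with $\|f\|_{(\infty)}<\infty$. Take $\gamma=\frac12$, and let $r_n$ be as in Theorem 1. Let $v_n$ be the variance of the score of a single round cut off after $n$ calls. Assume that*

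$$
\mathbb P(\tau>n)=o(r_n)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{v_n}{\mathbb E\sqrt{\tau\wedge n}}>0. \tag{2}
$$

*Then $\hat\sigma_n/\sqrt{N_n}=O_{\mathbb P}(r_n)$ and*

$$
\frac{\sqrt{N_n}\,(\tilde\lambda_n-\lambda)}{\hat\sigma_n}\xrightarrow{\mathrm D}\mathcal N(0,1).
$$

**Remark 1.** If $\mathbb E\sqrt\tau<\infty$, then (2) only requires that the score of a round is not constant. The first condition in (2) also holds if the tail of $\tau$ is regularly varying of index $-\frac12$; see [3, Proposition 1.5.9a].

The index $-\frac12$ is that of the random walk algorithms in [2]. In this critical case even the constant is optimal. Let $\mathcal B(F)$ be the class of regenerative models in $\mathcal C_\infty(F)$ for which $U^*\le1$ a.s. from every starting state. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Suppose that $\zeta\ge2$, that $\mathbb P(\zeta>k)$ is regularly varying of index $-\frac12$, and that $\mathbb E\sqrt\zeta=\infty$. Then, for every $x>0$,*

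$$
\lim_{n\to\infty}\ \inf_{\text{schemes}}\ \sup_{\mathcal B(F)}\ \mathbb P\big(|\hat\lambda_n-\lambda|>x\sqrt2\,r_{n,\infty}\big)=2(1-\Phi(x)).
$$

*The algorithm with $\gamma=\frac12$ attains this limit for all such $F$ and all $x$.*

For example, if $\mathbb P(\zeta>k)\sim ak^{-1/2}$, then $\sqrt2\,r_{n,\infty}\sim a\log n/\sqrt{2n}$. All proofs are in Section 4.

## 3. Examples

We revisit the two examples of [2]. The rates stated here are upper bounds for the particular chains.

First take the simple symmetric random walk on $\mathbb Z$ with $A=\{0\}$, so that $\lambda=\sum_jf(j)$. An excursion reaches $j\ne0$ with probability $1/(2|j|)$. Given that it does, the number of visits is geometric with mean $2|j|$. The number of visits therefore has $L^p$ norm $O(|j|^{1/q})$ for $p<\infty$, and mean at most $2|j|$ from any starting state. By Minkowski's inequality,

$$
\sum_j|j|^{1/q}|f(j)|<\infty\quad\text{implies}\quad\|f\|_{(p)}<\infty .
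$$

Since $\mathbb P(\tau>k)\asymp k^{-1/2}$, the error is $O_{\mathbb P}(n^{-1/(2q)})$ for $1<q\le2$, and $O_{\mathbb P}(n^{-1/2}\log n)$ for $q=1$. The case $q=2$ gives the condition and the rate $n^{-1/4}$ of [2, Theorem 2]. For the series $\sum_{m\ge1}m^{-2}$ considered there, every $q>1$ is admissible. The rate $n^{-1/2+\varepsilon}$ is thus available for each $\varepsilon>0$.

Theorem 3 applies if $q=1$, $f\ge0$, and $f(j)>0$ for some $j\neq0$. Indeed, by (3) below and the ballot theorem,

$$
v_n+\lambda^2\ge f(j)^2\sum_{1\le k<n}\sqrt{k+1}\,\frac{|j|}{k}\,\mathbb P(X_k=j).
$$

The right-hand side has order $\log n$, as does $\mathbb E\sqrt{\tau\wedge n}$.

Next take the Gibbs sampler of [4] for the improper density $e^{-xy}$ on $(0,\infty)^2$. Its $y$-component is multiplied at each step by a ratio of two independent exponential variables, so its logarithm is a random walk with logistic steps. With $A=[1,e]$ we have $\pi(\mathrm dy)=\mathrm dy/y$. Condition (1) holds because the transition density is positive and continuous. The marginal density at $\check x$, which is estimated in [2], is $\lambda=\int f\,\mathrm d\pi$ for $f(y)=ye^{-\check xy}$.

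By the local limit theorem there is an $a>0$ such that, for all $m\geq1$, the $m$-step density of the walk is at least $am^{-1/2}$ on $[-2\sqrt m,2\sqrt m]$. The events that the chain is in $A$ at time $m$ and then stays away for $k$ steps are disjoint for $1\le m\le k$. Hence $a\sum_{m\le k}m^{-1/2}\,\mathbb P_{\pi_A}(\tau>k)\le1$, and so $r_n=O(n^{-1/2}\log n)$.

It remains to check the condition on $f$. From $C_j=[e^j,e^{j+1}]$ the chain enters $A$ within $m=j^2+1$ steps with probability at least $am^{-1/2}$. At most $m$ times $k<\tau$ satisfy $\tau\le k+m$. The expected number of visits to $C_j$ before $\tau$ is therefore at most $m^{3/2}/a$ from any state. As $\sup_{C_j}f$ decays exponentially in $|j|$, we have $\|f\|_{(\infty)}<\infty$. By Theorem 1, the Gibbs sampler itself yields the marginal density with error $O_{\mathbb P}(n^{-1/2}\log n)$, and no regeneration times have to be constructed.

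## 4. Proofs of results

Fix $n$. For the analysis, cut every round off after $n$ calls, and let the rounds continue indefinitely. For a round started at $x\in A$, put

$$
T=\tau\wedge L\wedge n,\qquad Z=\sum_{k<T}(k+1)^\gamma f(X_k),\qquad\bar Z=\sum_{k<T}(k+1)^\gamma|f(X_k)|.
$$

Let $W$ be the number of copies of $Y=X_\tau$ that are appended, with $W=0$ unless $\tau\le L\wedge n$. A subscript $i$ refers to round $i$, whose starting state $x_i$ is determined by the earlier rounds.

The number $N=N_n=\min\{j\colon T_1+\dots+T_j\ge n\}$ is a stopping time, and $N\le n$. The cut does not affect the rounds before round $N$. So the total score $N\tilde\lambda_n$ differs from $\sum_{i\le N}Z_i$ by at most $\bar Z_N$.

Write $\|\cdot\|$ for the supremum norm, $M=\|f\|_{(p)}$, and

$$
\beta=1-\gamma=\frac q2,\qquad c(x)=\mathbb E_x\Big(1\wedge\frac\tau n\Big)^\beta,\qquad g(x)=\mathbb E_x\sum_{k<\tau}f(X_k),\qquad x\in A.
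$$

Then $\|g\|\le M$, $\pi_A(g)=\lambda$, $\mathbb P_x(\tau>n)\le c(x)\le1$, and $\gamma/\beta=1-2/p$. The first lemma shows that the same function $c$ controls the cost, the variance and the bias of a round.

**Lemma 1.** *For $x\in A$ and bounded measurable $\phi$ on $A$:*

(a) $n^\beta c(x)\le\mathbb E_xT\le2n^\beta c(x)$;

(b) $\mathbb E_x\bar Z^2\le2M^2n^\gamma c(x)^{1-2/p}$ *and* $\mathbb E_xW^2\le2n^\gamma c(x)^{1-2/p}$;

(c) $|\mathbb E_xZ-g(x)|\le M\,\mathbb P_x(\tau>n)^{1/q}$ *and* $\mathbb E_x[W\phi(Y)]=K\phi(x)-\mathbb E_x[\phi(X_\tau);\tau>n]$.

*Proof.* We have $\mathbb E_xT=\mathbb E_x\sum_{k=1}^{\tau\wedge n}k^{-\gamma}$ and $m^\beta\le\sum_{k=1}^mk^{-\gamma}\le2m^\beta$. This gives (a).

Averaging over $L$ gives $\mathbb E_xZ=\mathbb E_x\sum_{k<\tau\wedge n}f(X_k)$, as well as the identity in (c). The bound in (c) follows from Hölder's inequality if $p<\infty$, and from the Markov property at time $n$ if $p=\infty$.

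Averaging over $L$ also gives

$$
\mathbb E_x\bar Z^2=\mathbb E_x\sum_{j,k<\tau\wedge n}\big((j\wedge k)+1\big)^\gamma|f(X_j)f(X_k)|. \tag{3}
$$

If $p<\infty$, Hölder's inequality bounds this by $\mathbb E_x[(\tau\wedge n)^\gamma(U^*)^2]\le M^2n^\gamma c(x)^{1-2/p}$.

If $p=\infty$, let $\mu_j=\mathbb E_x[|f(X_j)|;\tau>j]$. By the Markov property, (3) is at most $2M\sum_{j<n}\sqrt{j+1}\,\mu_j$, and $\sum_{j\ge i}\mu_j\le M\mathbb P_x(\tau>i)$. Summation by parts yields

$$
\sum_{j<n}\sqrt{j+1}\,\mu_j\le M\sum_{i<n}\big(\sqrt{i+1}-\sqrt i\big)\mathbb P_x(\tau>i)=M\sqrt n\,c(x), \tag{4}
$$

which gives the first bound in (b).

Finally, $\mathbb E\lfloor t^\gamma+V\rfloor^2\le t^{2\gamma}+\frac14\le2t^{2\gamma}$ for $t\ge1$. So $\mathbb E_xW^2\le2\mathbb E_x(\tau\wedge n)^\gamma$, and Jensen's inequality completes the proof. ∎

Since $\sum_{i\le N}T_i\le2n$, optional stopping and Lemma 1(a) give

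$$
\mathbb E\sum_{i\le N}c(x_i)\le2n^\gamma. \tag{5}
$$

Similarly, Markov's inequality applied to $\sum_{i\le N\wedge m}T_i$ gives, for real $m>0$,

$$
\mathbb P(N\le m)\le2n^{-\gamma}\,\mathbb E\sum_{i\le N\wedge m}c(x_i). \tag{6}
$$

Let $I_j$ be the number of rounds among the first $j$ that find the queue empty. Let $Q_j(\phi)$ be the sum of $\phi$ over the queue after round $j$, and put

$$
D_j(\phi)=\sum_{i\le j}\{W_i\phi(Y_i)-K\phi(x_i)\}.
$$

Every appended state has either been used or is still in the queue. Therefore

$$
\sum_{i\le j}(\phi-K\phi)(x_i)=D_j(\phi)+I_j\,\phi(x_0)-Q_j(\phi). \tag{7}
$$

We apply (7) to solutions of the Poisson equation. For bounded $\phi$ let $\Gamma\phi=\frac12\sum_{j\ge0}(\bar K^j\phi-\pi_A(\phi))$. By (1),

$$
(I-K)\Gamma\phi=\phi-\pi_A(\phi),\qquad\|\Gamma\phi\|\le\kappa\|\phi\|. \tag{8}
$$

**Lemma 2.** *Let $m\ge1$ be an integer, $J=N\wedge m$, and $R=m^{1/p}n^{\gamma/q}$. Then*

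$$
\mathbb E\big(I_J+Q_J(1)\big)\le20R,\qquad\mathbb E\big(N|\tilde\lambda_n-\lambda|;\ N\le m\big)\le(8+26\kappa)MR.
$$

*Proof.* By (5) and Hölder's inequality, $\mathbb E\sum_{i\le J}c(x_i)^s\le m^{1-s}(2n^\gamma)^s$ for $0\le s\le1$. In particular,

$$
\mathbb E\sum_{i\le J}2n^\gamma c(x_i)^{1-2/p}\le4R^2,\qquad\mathbb E\sum_{i\le J}c(x_i)^{1/q}\le2R.
$$

Split $D_j(\phi)$, stopped at $J$, into a martingale and a sum of conditional means. By Lemma 1(b) and Doob's $L^2$ inequality, the largest absolute value of the martingale has expectation at most $4\|\phi\|R$. By Lemma 1(c), the absolute conditional means have expected sum at most $2\|\phi\|R$. The same argument applies to the scores. Thus

$$
\mathbb E\max_{j\le J}|D_j(\phi)|\le6\|\phi\|R,\qquad\mathbb E\Big|\sum_{i\le J}(Z_i-g(x_i))\Big|\le6MR. \tag{9}
$$

Also $\mathbb E\bar Z_J\le(\mathbb E\sum_{i\le J}\bar Z_i^2)^{1/2}\le2MR$.

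Let $D^*=\max_{j\le J}|D_j(1)|$. Taking $\phi=1$ in (7) gives $Q_j(1)=I_j+D_j(1)$. Let $i$ be the last round up to $J$ that finds the queue empty; the first round is one such round. Then $Q_{i-1}(1)=0$, and so

$$
I_J=I_{i-1}+1=1-D_{i-1}(1)\le1+D^*.
$$

Hence $I_J+Q_J(1)\le2+3D^*$. The first assertion follows from (9), because $R\ge1$.

Now let $u=\Gamma g$, so that $\|u\|\le\kappa M$. By (7) and (8),

$$
\sum_{i\le J}(Z_i-\lambda)=\sum_{i\le J}(Z_i-g(x_i))+D_J(u)+I_Ju(x_0)-Q_J(u).
$$

The expected absolute value of the right-hand side is at most $(6+6\kappa+20\kappa)MR$. On $\{N\le m\}$ we have $J=N$, and the interruption of the last round adds at most $\bar Z_J$. This proves the second assertion. ∎

*Proof of Theorem 1.* Here $p=\infty$, so $R=\sqrt n$ for every $m$. Part (i) follows from Lemma 2 with $m=n$ and Markov's inequality.

For (ii), note that $\pi_A(c)=r_n$. Put $\psi=\Gamma c$ and

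$$
\epsilon_n=\sum_{j\ge0}\min\{d_j,\ r_n+\bar K^jc(x_0)\}.
$$

Since $0\le c\le1$, we have $|\bar K^jc-r_n|\le d_j$ and $-r_n\le\bar K^jc-r_n\le\bar K^jc$. Therefore $\psi\ge-\epsilon_n$ on $A$, and $\psi(x_0)\le\epsilon_n$. As $n\to\infty$, $c$ tends to zero pointwise, so $\epsilon_n\to0$ by dominated convergence.

Let $m=\lfloor\eta\sqrt n/r_n\rfloor$, which is positive for large $n$, and let $J=N\wedge m$. By Lemma 1(c) and (5), $\mathbb ED_J(\psi)\le2\epsilon_n\sqrt n$. Take expectations in (7) with $\phi=\psi$ and $j=J$, and use Lemma 2. This gives

$$
\mathbb E\sum_{i\le J}c(x_i)\le mr_n+2\epsilon_n\sqrt n+\epsilon_n\mathbb E\big(I_J+Q_J(1)\big)\le(\eta+22\epsilon_n)\sqrt n .
$$

By (6), $\mathbb P(N\le m)\le2\eta+44\epsilon_n$. The last statement of (ii) now follows from (i). ∎

*Proof of Theorem 2.* (i) Write $r=r_{n,p}$ and $C=8+26\kappa_0$. For real $m>0$, split $\{N>m\}$ into the events $\{2^jm<N\le2^{j+1}m\}$, $j\ge0$. Lemma 2 gives

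$$
\mathbb E\big(|\tilde\lambda_n-\lambda|;N>m\big)\le C\sum_{j\ge0}\frac{(2^{j+1}m)^{1/p}n^{\gamma/q}}{2^jm}\le5C\Big(\frac{n^\gamma}m\Big)^{1/q}.
$$

The tail condition gives $c\le r^q$ on $A$, so $\mathbb P(N\le m)\le2mr^qn^{-\gamma}$ by (6). With $m=y^{-1/2}n^\gamma r^{-q}$, the probability in (i) is at most $2y^{-1/2}+5y^{1/(2q)-1}\le7y^{-1/2}$.

For the lower bounds we use chains in which the reward of an excursion is decided at its first step but becomes visible only at its end. Copying a state along the way is then of no use.

*The chains.* For each $t$ in the support of $F$, fix a reward $\rho_t\ge0$, a positive integer $\Lambda_t$, and signs $\xi_{t,l}\in\{-1,1\}$ for $1\le l\le\Lambda_t$. From $x_0$ the chain chooses $t$ with law $F$ and then $l$ uniformly. It follows the *corridor*

$$
x_0\to(t,l,1)\to\dots\to(t,l,t-2)\to[t,\xi_{t,l}]\to x_0,
$$

in which the states $(t,l,k)$ are absent if $t=2$. Both states $[t,\pm1]$ belong to $S$ and lead to $x_0$. Put $f([t,\pm1])=\pm\rho_t$, let $f=0$ elsewhere, and take $A=\{x_0\}$. Only $P$ depends on the signs. The return time has law $F$, and

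$$
\lambda=\sum_t\mathbb P(\zeta=t)\,\rho_t\,\frac1{\Lambda_t}\sum_l\xi_{t,l}.
$$

We shall always have $\|\rho_\zeta\|_{L^p}\le1$, so these models lie in $\mathcal C_p(F)$.

We may assume that a call at $x_0$ also discloses $(t,l)$, as this can only help a scheme. Say that $\xi_{t,l}$ is *read* when corridor $(t,l)$ first produces the output $[t,\xi_{t,l}]$. By then at least $t-1\ge t/2$ calls have been spent on that corridor. Hence, for every scheme with budget $n$,

$$
\sum_{(t,l)\text{ read}}t\le2n. \tag{10}
$$

*A testing bound.* Let $B$ be a set of lengths, and fix the signs with $t\notin B$. Let $\omega$ be a fair sign. Given $\omega$, let the signs with $t\in B$ be independent with means $\omega\delta_t$, where $0\le\delta_t\le\frac14$. Put $\Delta=\mathbb E(\rho_\zeta\delta_\zeta;\zeta\in B)$. Suppose that $\Delta>0$, that $\Lambda_t\ge(40/\Delta)^2$ for $t\in B$, and that

$$
\mathbb E\Big(\sum_{(t,l)\text{ read},\ t\in B}\delta_t^2\ \Big|\ \omega=1\Big)\le\frac18. \tag{11}
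$$

We claim that, with the probability averaged over the random signs,

$$
\mathbb P\big(|\hat\lambda_n-\lambda|\ge\Delta/2\big)\ge\tfrac15. \tag{12}
$$

Consider the record of the scheme's random choices and observations. Given $\omega$, an unread sign is independent of the record so far. The conditional laws of the next observation under $\omega=1$ and $\omega=-1$ differ only when a new sign with $t\in B$ is read. That sign contributes the Kullback–Leibler divergence

$$
\delta_t\log\frac{1+\delta_t}{1-\delta_t}\le3\delta_t^2.
$$

By the chain rule and (11), the divergence between the two laws of the record is at most $\frac38$. By Pinsker's inequality their total variation distance is less than $\frac12$. So any guess of $\omega$ is wrong with probability at least $\frac14$.

Let $\lambda_0$ be the contribution to $\lambda$ of the lengths outside $B$. Since $\mathbb E\rho_\zeta\le1$, we have $\mathbb E|\lambda-\lambda_0-\omega\Delta|\le\Delta/40$. Thus $|\lambda-\lambda_0-\omega\Delta|\le\Delta/2$ with probability at least $\frac{19}{20}$. If also $|\hat\lambda_n-\lambda|<\Delta/2$, then $\hat\lambda_n-\lambda_0$ has sign $\omega$. As $\frac14-\frac1{20}=\frac15$, this proves (12).

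(ii) Let $s_n(t)=\sqrt{1\wedge t/n}$. Take $B$ to be the support of $F$, and let

$$
\delta_t=s_n(t)/4,\qquad\rho_t=\big(s_n(t)/r_{n,p}\big)^{q-1}.
$$

Then $\|\rho_\zeta\|_{L^p}=1$ and $\Delta=r_{n,p}/4$, and (11) follows from (10). Since (12) holds on average, it holds for some fixed choice of the signs.

(iii) With the same $B$, take $\rho_t=1$ and $\delta_t=r_{n,2}/4$, so that $\Delta=r_{n,2}/4$. One trajectory reads at most one sign for each excursion begun. By (5) with $\gamma=0$, the expected number of these is at most $2/r_{n,2}^2$. So (11) holds, and we conclude as in (ii).

(iv) Here $n^{q/2}r_{n,p}^q=\mathbb E(\zeta\wedge n)^{q/2}\to\infty$. Any finite set of lengths therefore contributes $o(r_{n,p}^q)$ to $\mathbb Es_n(\zeta)^q$. We can thus choose $n_1<n_2<\cdots$ and disjoint finite sets $B_1,B_2,\dots$ with

$$
\varepsilon_{n_j}\le2^{-j}/16,\qquad\mathbb E\big(s_{n_j}(\zeta)^q;\ \zeta\in B_j\big)\ge r_{n_j,p}^q/2 .
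$$

For $t\in B_j$ let $\delta_t=s_{n_j}(t)/4$ and $\rho_t=2^{-j}(s_{n_j}(t)/r_{n_j,p})^{q-1}$. For all other $t$ let $\rho_t=0$, $\Lambda_t=1$ and $\xi_{t,1}=1$. Then $\|\rho_\zeta\|_{L^p}\le1$, and the value of $\Delta$ for $B_j$ is at least $2^{-j}r_{n_j,p}/8$.

Choose $\Lambda_t$ and the random signs on each $B_j$ as in the testing bound, independently for different $j$. Condition on the signs outside $B_j$ and apply (12). It follows that $\mathbb P(|\hat\lambda_{n_j}-\lambda|\ge\varepsilon_{n_j}r_{n_j,p})$ has average at least $\frac15$ over the signs, for every $j$. By the reverse Fatou lemma, its upper limit in $j$ also has average at least $\frac15$. Some fixed choice of the signs therefore satisfies (iv). ∎

*Proof of Corollary 1.* The sequence $\sqrt n\,r_{n,p}$ is nondecreasing, and it is bounded if and only if $\mathbb E\zeta^{q/2}<\infty$. So (i) follows from Theorem 2(i) and from Theorem 2(iv) with $\varepsilon_n=(\sqrt n\,r_{n,p})^{-1/2}$.

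We have $\|f\|_{(2)}\le\sqrt2\|f\|_{(p)}$; for $p=\infty$, expand $(U^*)^2$ and use the Markov property. The first claim in (ii) thus follows from Theorem 2(iii) and from Theorem 2(i) with $p=2$. If $\mathbb E\zeta<\infty$, both rates have order $n^{-1/2}$. Otherwise $\sqrt n\,r_{n,2}\to\infty$. Hölder's inequality gives

$$
r_{n,p}\le\sqrt{k/n}+\mathbb P(\zeta>k)^{1/q-1/2}\,r_{n,2}.
$$

Divide by $r_{n,2}$, let $n\to\infty$, and then let $k\to\infty$. ∎

In a regenerative model the rounds are independent and identically distributed, and we write $c_n$ for $c(x_0)$. In the next lemma the model may vary with $n$.

**Lemma 3.** *Let $\gamma=\frac12$, and consider a sequence of regenerative models with $\|f\|_{(\infty)}\le M$. Suppose that $c_n\to0$ and that $\mathbb P(\tau>\varepsilon n)=o(c_n)$ for every $\varepsilon>0$. Put $m_n=n/\mathbb ET$ and $w_n=\operatorname{var}(Z)/\mathbb ET$. Then, in probability,*

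$$
N/m_n\to1,\qquad N\hat\sigma_n^2/n-w_n\to0 .
$$

*Along any subsequence on which $w_n\to w$, we have $N(\tilde\lambda_n-\lambda)/\sqrt n\xrightarrow{\mathrm D}\mathcal N(0,w)$.*

*Proof.* By Lemma 1,

$$
\frac{\sqrt n}{2c_n}\le m_n\le\frac{\sqrt n}{c_n},\qquad w_n\le2M^2. \tag{13}
$$

Let $0<\varepsilon<1$. We have $\mathbb P(T>\varepsilon n)\le(\varepsilon n)^{-1/2}\mathbb P(\tau>\varepsilon n)=o(1/m_n)$ and $\mathbb ET^2\le\varepsilon n\mathbb ET+n^2\mathbb P(T>\varepsilon n)$. As $\varepsilon$ is arbitrary, $m_n\mathbb ET^2/n^2\to0$. By Chebyshev's inequality, $n^{-1}\sum_{i\le am_n}T_i\to a$ in probability for every $a>0$. Hence $N/m_n\to1$.

Next we verify Lyapunov's condition. Consider the part of $\bar Z$ with indices $a\le k<b$, where $b\le n$. Expand its cube and average over $L$, which cancels the weight of the largest index. Bound the weight of the middle index by $\sqrt b$ and use the Markov property twice. The third moment of this part is then at most

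$$
6M^2\sqrt b\sum_{a\le j<b}\sqrt{j+1}\,\mu_j .
$$

Split $\bar Z$ at $k_0=\lceil\varepsilon n\rceil$. By (4) and $\sum_{j\ge k_0}\mu_j\le M\mathbb P(\tau>k_0)$,

$$
\mathbb E\bar Z^3\le24M^3\big\{\sqrt{k_0n}\,c_n+n\mathbb P(\tau>k_0)\big\}=24M^3nc_n\big(\sqrt\varepsilon+o(1)\big).
$$

Together with (13), this gives

$$
m_n\mathbb E\bar Z^3/n^{3/2}\to0. \tag{14}
$$

Let $G_i=(Z_i-\mathbb EZ)/\sqrt n$. If $w_n\to w$, then $\sum_{i\le m_n}G_i\xrightarrow{\mathrm D}\mathcal N(0,w)$ by (14). Kolmogorov's maximal inequality, (13) and $N/m_n\to1$ allow us to replace $m_n$ by $N$ in this sum. By (14), $\max_{i\le2m_n}\bar Z_i=o_{\mathbb P}(\sqrt n)$, so the interruption of the last round is negligible. So is the bias, since

$$
N|\mathbb EZ-\lambda|\le NM\mathbb P(\tau>n)=o_{\mathbb P}(m_nc_n)=o_{\mathbb P}(\sqrt n).
$$

This proves the convergence in distribution.

Finally, truncate $G_i^2$ at $1$. The probability that any truncation occurs, the change in the total mean, and the total variance after truncation are all at most $\sum_{i\le am_n}\mathbb E|G_i|^3$, which tends to zero. Thus $\sum_{i\le am_n}G_i^2-aw_n\to0$ in probability for every $a>0$. By monotonicity, $\sum_{i<N}G_i^2-w_n\to0$. We may change the centering from $\mathbb EZ$ to $\tilde\lambda_n$, because $N\le n$ and $\tilde\lambda_n-\mathbb EZ=O_{\mathbb P}(c_n)$. ∎

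*Proof of Theorem 3.* Here $c_n=r_n$, and $r_k\le\sqrt{n/k}\,r_n$ for $k\le n$. So the first condition in (2) gives $\mathbb P(\tau>\varepsilon n)=o(r_n)$ for all $\varepsilon>0$. The second condition and Lemma 1(a) give $\liminf w_n>0$. Now

$$
\frac{\sqrt N(\tilde\lambda_n-\lambda)}{\hat\sigma_n}=\frac{N(\tilde\lambda_n-\lambda)/\sqrt n}{(N\hat\sigma_n^2/n)^{1/2}},\qquad\frac{\hat\sigma_n}{\sqrt N}=\frac{\sqrt n}N\Big(\frac{N\hat\sigma_n^2}n\Big)^{1/2}.
$$

Both assertions follow from Lemma 3 and (13), by passing to subsequences on which $w_n$ converges. ∎

*Proof of Theorem 4.* Write $H(k)=\mathbb P(\zeta>k)$, $r_n=r_{n,\infty}$, and

$$
\ell(n)=\sqrt n\,r_n=\mathbb E\sqrt{\zeta\wedge n}\sim\sum_{1\le t\le n}\frac{H(t)}{2\sqrt t}.
$$

The function $\ell$ is unbounded by assumption. By [3, Proposition 1.5.9a], it is slowly varying and $H(n)=o(r_n)$.

*Upper bound.* Take any sequence of models in $\mathcal B(F)$, and pass to a subsequence on which $c_n/r_n\to a\in[0,1]$. If $a=0$, apply Theorem 2(i) to each model with its own return time law. This gives $\tilde\lambda_n-\lambda=o_{\mathbb P}(r_n)$.

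If $a>0$, Lemma 3 applies. Since $U^*\le1$, equation (3) gives $\operatorname{var}(Z)\le\sqrt n\,c_n$. Hence

$$
\frac{nw_n}{m_n^2}=\frac{\operatorname{var}(Z)\,\mathbb ET}{n}\le2c_n^2\le2r_n^2 .
$$

Also $\sqrt n/(m_nr_n)\le2$ by (13). Along a further subsequence, $(\tilde\lambda_n-\lambda)/r_n$ therefore converges to a centered normal law with variance at most $2$. In both cases the limiting probability of $\{|\tilde\lambda_n-\lambda|>x\sqrt2r_n\}$ is at most $2(1-\Phi(x))$.

*Lower bound.* We now conceal the lengths of the corridors as well as their signs. Let $H^*(k)=(2k)^{-1}\sum_{0\le i<k}H(i)$. This sequence is nonincreasing, and $H^*\sim H$ by Karamata's theorem. Consequently

$$
\frac{H^*(k+1)}{H^*(k)}=\frac k{k+1}\Big(1+\frac{H(k)}{2kH^*(k)}\Big)=1-\frac{1+o(1)}{2k}.
$$

Fix $0<\eta<1$, and choose $k_1\ge2$ with $(1-\eta)H^*(k)<H(k)$ for $k\ge k_1$. Define $\zeta'\ge2$ by $\mathbb P(\zeta'>k)=(1-\eta)H^*(k\vee k_1)$ for $k\ge2$. Then

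$$
\mathbb P(\zeta'>k)<H(k)\quad(k\ge2),\qquad h_t\equiv\mathbb P(\zeta'=t\mid\zeta'\ge t)\sim\frac1{2t}. \tag{15}
$$

Since $\ell$ is slowly varying and unbounded, there are integers $a_n\to\infty$ and $b_n=o(n)$ with $\ell(a_n)=o(\ell(n))$ and $\ell(b_n)\sim\ell(n)$. Let $\delta_t=\sqrt{t/n}$ for $a_n<t\le b_n$, and $\delta_t=0$ otherwise. As $\mathbb P(\zeta'=t)\sim(1-\eta)H(t)/(2t)$,

$$
\mathbb E\delta_{\zeta'\wedge n}\sim(1-\eta)r_n. \tag{16}
$$

Fix $\theta\in\mathbb R$ and let $n$ be large. Take independent pairs $(t_l,\xi_l)$, $1\le l\le\Lambda$, where $t_l$ has the law of $\zeta'\wedge n$, and $\xi_l$ is a sign with conditional mean $\theta\delta_{t_l}$. The state space consists of $x_0$, the pairs $(l,k)$ with $l\le\Lambda$ and $k\le n$, and two states $[\pm1]$. From $x_0$ the chain chooses $l$ uniformly and follows

$$
x_0\to(l,1)\to\dots\to(l,t_l-2)\to[\xi_l]\to x_0 .
$$

Unused states lead directly to $x_0$. Put $f([\pm1])=\pm1$ and $f=0$ elsewhere. Then $\tau$ has the empirical law of the $t_l$, and $\lambda$ is the average of the $\xi_l$.

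Write $\mathbb P_\theta$ for probability averaged over these random models. By (15) and (16), we can let $\Lambda=\Lambda_n$ grow so fast that, for every $\theta$,

$$
\mathbb P_\theta\big(\text{the model lies in }\mathcal B(F)\big)\to1,\qquad\lambda/r_n\to(1-\eta)\theta\quad\text{in }\mathbb P_\theta\text{-probability}. \tag{17}
$$

Consider any sequence of schemes, and again disclose $l$ at calls made at $x_0$. Put $e_j=\delta_{t_l}\xi_l$ if call $j$ reads the sign $\xi_l$ for the first time, and $e_j=0$ otherwise. The law of the lengths does not depend on $\theta$. So the likelihood ratio of the record, under $\mathbb P_\theta$ against $\mathbb P_0$, is $\prod_{j\le n}(1+\theta e_j)$.

For $t\geq3$, a first call at $(l,t-2)$ ends the corridor with conditional probability $h_t$, provided that $t<n$. Repeated calls at that state reveal nothing new. Under $\mathbb P_0$ the $e_j$ are therefore martingale differences satisfying

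$$
|e_j|\le\sqrt{b_n/n}\to0,\qquad\mathbb E_0(e_j^2\mid\text{past})\le\max_{a_n<t\le b_n}\frac{th_t}{n}=\frac{1+o(1)}{2n}.
$$

After the $n$ calls, give the scheme additional independent signs with mean $\theta/\sqrt n$. Each supplies a further term $e_j=\pm n^{-1/2}$. Stop as soon as the sum of all the conditional variances is at least $\frac12$. This sum then tends to $\frac12$ uniformly.

The martingale central limit theorem [10, Corollary 3.1] gives $\sum e_j\xrightarrow{\mathrm D}\mathcal N(0,\frac12)$ under $\mathbb P_0$. Moreover $\sum e_j^2\to\frac12$ in probability, because its difference from the sum of the conditional variances has second moment $O(b_n/n)$. The log likelihood ratio of the enlarged record is thus

$$
\theta\sum_je_j-\frac{\theta^2}{4}+o_{\mathbb P_0}(1).
$$

This is local asymptotic normality with information $\frac12$. For such experiments the Hájek–Le Cam minimax theorem [18, Theorem 3.11.5] states that, for all estimators $\hat\theta_n$ and all $x'>0$,

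$$
\sup_{\Theta\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}\mathbb P_\theta\big(|\hat\theta_n-\theta|>x'\sqrt2\big)\ge2(1-\Phi(x')).
$$

Apply this to $\hat\theta_n=\hat\lambda_n/((1-\eta)r_n)$, with $x'>x/(1-\eta)$. By (17),

$$
\liminf_{n\to\infty}\ \sup_{\mathcal B(F)}\mathbb P\big(|\hat\lambda_n-\lambda|>x\sqrt2\,r_n\big)\ge2(1-\Phi(x')).
$$

Let $x'\downarrow x/(1-\eta)$ and then $\eta\downarrow0$. Since the sequence of schemes was arbitrary, the proof is complete. ∎
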